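\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newdefinition{definition}{Definition}[section]
\newdefinition{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof That Phase-Wise Dividend Barriers Are Optimal for
Exponential Claims and Interclaim Times With Observable Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit dividend maximization for an insurer whose claims are exponential
and whose interclaim times are of phase type, the current phase being known.
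We prove that a phase-wise barrier strategy is optimal among all admissible
strategies, for any number $n$ of phases. Tian and Liu treated $n=2$ by direct
calculation and supported the case $n\ge3$ by a numerical iteration. Our proof
reads off the barriers and the value function from one initial value problem,
solved downwards from the highest barrier. It also gives an explicit criterion
for all barriers to be zero, and shows that otherwise the highest barrier
belongs exactly to the phases of largest claim intensity.
\end{abstract}

\begin{keyword}
optimal dividend \sep phase-type distribution \sep barrier strategy \sep
Hamilton-Jacobi-Bellman equation.
\MSC[2010] 91B30 \sep 93E20 \sep 60J25
\end{keyword}

\end{frontmatter}

\section{Introduction}

The question of how an insurer should distribute its surplus so as to maximize
the expected discounted dividends before ruin was raised by
\citet{DeFinetti1957}. A constant barrier is optimal for a Brownian surplus
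\citep{AsmussenTaksar1997} and for the compound Poisson model with exponential
claims \citep[see][]{Schmidli2008}. For renewal arrivals this can fail, even
with exponential claims \citep{AlbrecherHartinger2006}.
\citet{MishuraSchmidli2012} recovered optimality for exponential claims and
generalized Erlang interclaim times with observable phases, by giving each
phase its own barrier.

\citet{TianLiu2020} took up the same problem for an arbitrary phase-type law of
order $n$.\footnote{We refer throughout to the arXiv version. \citet{Miao2026}
cites a 2022 paper of the same authors on this model, which we have not seen.}
They start from a best vector of barriers and derive smooth fit conditions by
perturbing it. For $n=2$ they prove a partial concavity result through a fourth
order differential equation, and then check the Hamilton-Jacobi-Bellman (HJB)
equation in each phase. For $n\ge3$ they prove that value iteration converges.
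The barrier form of the one-step optimizer is stated there without proof, and
is a hypothesis of their Proposition~5.3.

More recently, \citet{Miao2026} showed that an age-dependent barrier is optimal
for exponential claims and a wide class of renewal arrivals. That proof combines
dynamic programming, a coupling bound on the value of extra capital, an
induction on the number of claims to obtain concavity, and a decomposition of
the surplus into layers. The insurer there does not observe phases, so neither
that theorem nor the one below contains the other.

We prove the theorem of Tian and Liu for every $n$: with exponential claims and
observable phases, a phase-wise barrier strategy is optimal among all admissible
strategies. The idea is to measure the surplus downwards from the highest
barrier. In this variable the derivatives of the value functions satisfy an
autonomous differential equation whose initial value is known. A positive part
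in the equation switches each phase on at its own barrier, so the order of the
barriers need not be guessed. The only remaining unknown is the distance to zero
surplus, and it is determined by an increasing scalar function. No perturbation
argument, characteristic roots, dynamic programming principle or iteration is
needed, and the comparison of the barriers can be read off the construction.

Several ingredients are borrowed. Working with the derivative of the value
function is classical in singular control \citep[see][]{KaratzasShreve1984}.
Removing the integral term by differentiation is the usual device for
exponential claims, and the final verification is the standard one
\citep[see][]{Schmidli2008}. Our initial value appears in
\citet[Section~5.4]{TianLiu2020} as a necessary condition at the highest
barrier. What we add is equation \eqref{ode}, which generates the whole solution
from this value, and its analysis.

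Section~\ref{sec:model} fixes the model. Section~\ref{sec:barrier} constructs
the barriers. Section~\ref{sec:norder} proves their optimality, compares them
and gives two examples.

\section{Model and assumptions}\label{sec:model}

Fix $n\ge1$, a premium rate $c>0$, a discount rate $\delta>0$ and a claim size
parameter $\beta>0$. The phase $J_t$ is a right-continuous process on
$\{1,\dots,n\}$. In phase $i$ two kinds of \emph{events} can occur. At rate
$\lambda_{ij}\ge0$ the phase changes to $j\ne i$ without a claim. At rate
$\mu_i=\lambda_{i,n+1}\ge0$ a claim occurs; its size is exponential with mean
$1/\beta$, and the phase restarts with law $\bpi=(\pi_1,\dots,\pi_n)$. The size
and the new phase are independent of each other and of the past.

Put $\lambda_i=\mu_i+\sum_{j\ne i}\lambda_{ij}$, where sums over $j$ run through
$\{1,\dots,n\}$. Let $\bT$ be the $n\times n$ matrix with off-diagonal entries
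$\lambda_{ij}$ and diagonal entries $-\lambda_i$. The interclaim times are of
phase type with representation $(\bpi,\bT)$; in particular
$\mu^*=\max_i\mu_i>0$. We write $\bmu$ for the column vector $(\mu_i)$ and $\be$
for the column vector of ones. Inequalities and positive parts of vectors and
matrices are taken entrywise. The matrix $\bA=\delta\mathbf I-\bT$ satisfies
\begin{equation}\label{A}
\bA\be=\bmu+\delta\be,\qquad
\bA^{-1}=\int_0^\infty e^{-\delta t}e^{\bT t}\dd t\ge0,\qquad
\bpi\bA^{-1}\be>0,
\end{equation}
because $e^{\bT t}$ is substochastic and an invertible matrix has no zero row.

Let $S_t$ be the total of the claims in $[0,t]$. The insurer observes $(J,S)$.
With initial capital $x\ge0$ and cumulative dividends $D$, the surplus and the
ruin time are
\[
X_t=x+ct-S_t-D_t,\qquad \tau=\inf\{t:X_t<0\}.
\]
We call $D$ \emph{admissible}, and write $D\in\mathscr U_{ad}$, if it is
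adapted, nondecreasing and left-continuous with $D_0=0$, and no payment makes
the surplus negative. Thus ruin can only be caused by a claim, and $X_\tau<0$
when $\tau<\infty$. A lump sum paid at time $t$ is $D_{t+}-D_t=X_t-X_{t+}$.
With $\mathbb E_{ix}$ denoting expectation from phase $i$ and capital $x$, set
\[
V_i^D(x)=\mathbb E_{ix}\int_{[0,\tau)}e^{-\delta t}\dd D_t,\qquad
V_i(x)=\sup_{D\in\mathscr U_{ad}}V_i^D(x).
\]

The \emph{phase-wise barrier strategy} with barriers $b\in[0,\infty)^n$ acts as
follows in phase $i$. Any excess over $b_i$ is paid at once, the premium is paid
out while the surplus equals $b_i$, and nothing is paid below $b_i$. This
strategy is admissible.

For a column vector $f=(f_1,\dots,f_n)^\top$ of $C^1$ functions on $[0,\infty)$,
define
\begin{equation}\label{R}
f_{n+1}(x)=\int_0^x\beta e^{-\beta(x-y)}\bpi f(y)\dd y,\qquad
R=cf'-\bA f+f_{n+1}\bmu .
\end{equation}
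Then
\begin{equation}\label{conv}
f_{n+1}'=\beta(\bpi f-f_{n+1}),\qquad f_{n+1}(0)=0,
\end{equation}
and the HJB equation reads
\begin{equation}\label{hjb}
\max\{R_i(x),\,1-f_i'(x)\}=0,\qquad x\ge0,\quad i=1,\dots,n.
\end{equation}

\section{The construction of the phase-wise barriers}\label{sec:barrier}

For $s\ge0$, let $u(s)\in\mathbb R^n$ and $w(s)\in\mathbb R$ solve
\begin{equation}\label{ode}
\begin{aligned}
c\,\dot u&=G^+,\quad\text{where } G=w\bmu-\bA u, &\qquad u(0)&=\be,\\
\dot w&=\beta(w-\bpi u), & w(0)&=1+\delta/\mu^*.
\end{aligned}
\end{equation}
The right-hand side is globally Lipschitz in $(u,w)$, so there is a unique
$C^1$ solution on $[0,\infty)$. Each $u_i$ is nondecreasing, hence at least $1$.
In components,
\begin{equation}\label{G}
G_i=\sum_{j\ne i}\lambda_{ij}(u_j-u_i)+\mu_i(w-u_i)-\delta u_i .
\end{equation}

To see where \eqref{ode} comes from, think of $u(s)$ and $w(s)$ as $f'$ and
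$f_{n+1}'$ at distance $s$ below the highest barrier. The equation for $w$ is
then the derivative of \eqref{conv}, and $R'=G-c\dot u$. Below the $i$th barrier
we want $R_i'=0$. Above it we want $\dot u_i=0$ and $R_i'\le0$. The equation
$c\dot u_i=G_i^+$ covers both cases. The proofs do not rely on this motivation.

\begin{lemma}\label{lem:sign}
We have $\dot w>0$. For each $i$ there is $s_i\in[0,\infty]$ such that
\[
-\delta\le G_i<0\ \text{ on }[0,s_i),\qquad G_i>0\ \text{ on }(s_i,\infty).
\]
Moreover, $s_i=0$ if and only if $\mu_i=\mu^*$.
\end{lemma}

\begin{proof}
For $\dot w>0$ it suffices to show that $w>\max_ju_j$. This holds at $0$.
Suppose that it first fails at $s>0$, with $w(s)=u_i(s)=\max_ju_j(s)$. By
\eqref{G}, $G_i(s)\le-\delta u_i(s)<0$, so $u_i$ is constant near $s$. Since $w$
is strictly increasing on $[0,s]$, we get $w<u_i$ just before $s$, a
contradiction.

Next,
\begin{equation}\label{Gdot}
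\dot G_i+\frac{\lambda_i+\delta}{c}\,G_i^+
=\sum_{j\ne i}\lambda_{ij}\dot u_j+\mu_i\dot w\ge0 .
\end{equation}
Thus $e^{(\lambda_i+\delta)s/c}G_i(s)$ is nondecreasing while it is positive,
so once $G_i$ is positive it stays positive. In particular, for every $j$,
$u_j(s)>1$ implies $\dot u_j(s)>0$.

If $G_i(s)=0$, then \eqref{G} shows that either $\mu_i>0$, or $\lambda_{ij}>0$
and $u_j(s)>1$ for some $j\ne i$. In both cases \eqref{Gdot} gives
$\dot G_i(s)>0$. Hence, with $s_i=\inf\{s\ge0:G_i(s)\ge0\}$, the function $G_i$
is negative before $s_i$ and positive after $s_i$. On $[0,s_i)$ we have $u_i=1$,
so \eqref{G} gives $G_i\ge-\delta$. The last assertion follows from
$G_i(0)=\delta(\mu_i/\mu^*-1)$.
\end{proof}

It remains to locate zero surplus. By \eqref{R} and \eqref{conv}, the condition
$R(0)=0$ requires $f(0)=c\bA^{-1}f'(0)$, and hence
$f_{n+1}'(0)=c\beta\bpi\bA^{-1}f'(0)$. We therefore consider
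\[
H(s)=w(s)-c\beta\,\bpi\bA^{-1}u(s).
\]

\begin{lemma}\label{lem:root}
The function $H$ is strictly increasing and tends to $+\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sign} and \eqref{A},
\[
c\dot u=G^+\le G+\delta\be=\bA(w\be-u)-\delta(w-1)\be .
\]
Multiply by the nonnegative row vector $\beta\bpi\bA^{-1}$. The first term on
the right becomes $\beta(w-\bpi u)=\dot w$, so
\[
\dot H\ge\beta\delta(w-1)\,\bpi\bA^{-1}\be
\ge\frac{\beta\delta^2}{\mu^*}\,\bpi\bA^{-1}\be>0. \qedhere
\]
\end{proof}

We can now define the barriers and the candidate value function:
\begin{equation}\label{barriers}
a=\min\{s\ge0:H(s)\ge0\},\qquad b_i^*=(a-s_i)^+,
\end{equation}
\begin{equation}\label{f}
f(x)=c\bA^{-1}u(a)+\int_0^xu\big((a-y)^+\big)\dd y,\qquad x\ge0 .
\end{equation}
Note that $H(a)=0$ if $a>0$. From here on, $f_{n+1}$ and $R$ are given by
\eqref{R} for this $f$.

\section{Phase-type distributed interclaim times of any order}\label{sec:norder}

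\subsection{The concavity and the HJB equation}

\begin{theorem}\label{thm:hjb}
For $i=1,\dots,n$, the function $f_i$ is nonnegative, concave and $C^2$, and
\begin{align}
f_i'&>1\ \text{ on }[0,b_i^*), & f_i'&=1\ \text{ on }[b_i^*,\infty),
\label{slope}\\
R_i&=0\ \text{ on }[0,b_i^*], & R_i&<0\ \text{ on }(b_i^*,\infty).
\label{resid}
\end{align}
In particular, $f$ solves \eqref{hjb}.
\end{theorem}

\begin{proof}
We have $f(0)\ge0$ and $f'(x)=u((a-x)^+)$, where $u\ge\be$ is nondecreasing and
$\dot u(0)=0$. So $f_i$ is nonnegative, concave and $C^2$. By
Lemma~\ref{lem:sign}, $u_i(s)>1$ exactly when $s>s_i$, which gives
\eqref{slope}.

By \eqref{conv}, the function $\varphi=f_{n+1}'$ solves the linear problem
\[
\varphi'=\beta(\bpi f'-\varphi),\qquad \varphi(0)=\beta\bpi f(0)=w(a)-H(a).
\]
If $a>0$, then $w(a-x)$ solves the same problem on $[0,a]$, so
$\varphi(x)=w(a-x)$ there. If $a=0$, then $\varphi(0)\le w(0)$. In both cases
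$\varphi(a)\le1+\delta/\mu^*$. Since $f'=\be$ beyond $a$,
\[
\varphi(x)-1=(\varphi(a)-1)e^{-\beta(x-a)}<\delta/\mu^*,\qquad x>a .
\]
Substituting into $R'=cf''-\bA f'+\varphi\bmu$, we obtain
\[
R_i'(x)=
\begin{cases}
G_i(a-x)-G_i^+(a-x), & 0<x<a,\\
\mu_i(\varphi(x)-1)-\delta<0, & x>a .
\end{cases}
\]
By Lemma~\ref{lem:sign}, the first line is zero for $x<b_i^*$ and negative for
$b_i^*<x<a$. Since $R(0)=cu(a)-\bA f(0)=0$, this proves \eqref{resid}.
\end{proof}

\subsection{The optimality}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, with exponential claims and any number
$n\ge1$ of observable phases, the phase-wise barrier strategy with barriers
$b^*$ is optimal among all admissible strategies, from every initial phase and
capital, and $V_i=f_i$. Moreover, a phase-wise barrier strategy with
$b_i\ne b_i^*$ is strictly suboptimal when started in phase $i$, whatever the
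initial capital.
\end{theorem}

\begin{proof}
Extend $f$ by $0$ to $(-\infty,0)$. Let $D\in\mathscr U_{ad}$ have continuous
part $D^c$, fix $t>0$ and put $\sigma=t\wedge\tau$. The change of variables
formula for paths of finite variation gives
\begin{align*}
e^{-\delta\sigma}f_{J_\sigma}(X_\sigma)-f_i(x)
={}&\int_0^\sigma e^{-\delta r}(cf'-\delta f)_{J_r}(X_r)\dd r\\
&+\sum_{0<r\le\sigma}e^{-\delta r}
  \big[f_{J_r}(X_r)-f_{J_{r-}}(X_{r-})\big]\\
&-\int_0^\sigma e^{-\delta r}f_{J_r}'(X_r)\dd D^c_r
 -\sum_{0\le r<\sigma}e^{-\delta r}\int_{X_{r+}}^{X_r}f_{J_r}'(y)\dd y .
\end{align*}
The first sum runs over the events, and its terms are bounded because
$X_r\le x+ct$. By the compensation formula for marked point processes
\citep[Chapter~VIII]{Bremaud1981}, its expectation is unchanged when the events
are replaced by their rates. It therefore equals
\[
\mathbb E_{ix}\int_0^\sigma e^{-\delta r}(\bT f+f_{n+1}\bmu)_{J_r}(X_r)\dd r .
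\]
Since $f$ vanishes at ruin, we also have
$0\le e^{-\delta\sigma}f_{J_\sigma}(X_\sigma)\le e^{-\delta t}\max_jf_j(x+ct)$.
This bound tends to $0$ as $t\to\infty$, because $f$ grows linearly. Take
expectations and let $t\to\infty$. As $R\le0$ and $f'\ge\be$, monotone
convergence yields
\begin{equation}\label{loss}
\begin{split}
f_i(x)-V_i^D(x)=\mathbb E_{ix}\bigg[&\int_0^\tau e^{-\delta r}
 \big(-R_{J_r}(X_r)\big)\dd r\\
&+\int_0^\tau e^{-\delta r}\big(f_{J_r}'(X_r)-1\big)\dd D_r^c\\
&+\sum_{0\le r<\tau}e^{-\delta r}\int_{X_{r+}}^{X_r}
 \big(f_{J_r}'(y)-1\big)\dd y\bigg].
\end{split}
\end{equation}
All three terms are nonnegative, so $V_i^D\le f_i$.

Under the barriers $b^*$ we have $X_r\le b_{J_r}^*$, except possibly at time $0$
and at event times. So the first term vanishes by \eqref{resid}. Dividends are
paid only at levels at or above $b^*_{J_r}$, so the other two terms vanish by
\eqref{slope}. This strategy therefore attains $f_i$, and $V_i=f_i$.

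Finally, use barriers $b$ with $b_i\ne b_i^*$ and start in phase $i$. With
positive probability the surplus spends a positive time at $b_i$ before the
first event, while dividends are paid at rate $c$. On this event the first term
in \eqref{loss} is positive if $b_i>b_i^*$, and the second is positive if
$b_i<b_i^*$.
\end{proof}

In particular, $b^*$ is the only best choice within the class of phase-wise
barriers. It is thus the optimal phase-wise barrier strategy of
\citet{TianLiu2020}, and Theorem~\ref{thm:main} contains their Theorem~4.3 as
well as their assertion for $n\ge3$.

\subsection{The comparison of the optimal barriers}

\begin{theorem}\label{thm:compare}
All the optimal barriers are zero if and only if
\begin{equation}\label{zero}
c\beta\,\bpi(\delta\mathbf I-\bT)^{-1}\be\le1+\delta/\mu^* .
\end{equation}
If \eqref{zero} fails, then $b_i^*=\max_jb_j^*$ if and only if
$\lambda_{i,n+1}=\max_j\lambda_{j,n+1}$.
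\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sign}, $s_i=0$ exactly when $\mu_i=\mu^*$. Hence
$\max_jb_j^*=a$ by \eqref{barriers}, and if $a>0$ this maximum is attained
exactly in those phases. Finally, $a=0$ means $H(0)\ge0$, which is \eqref{zero}.
\end{proof}

For $n=2$ it follows that $b_1^*<b_2^*$ implies $\lambda_{13}<\lambda_{23}$, as
in \citet[Theorem~4.4]{TianLiu2020}. The converse holds unless both barriers are
zero.

\subsection{Examples}

\begin{example}
For $n=1$ and claim intensity $\lambda$, condition \eqref{zero} becomes
$c\beta\lambda\le(\lambda+\delta)^2$. This is the classical criterion for a zero
barrier in the compound Poisson model with exponential claims.
\end{example}

\begin{example}
Take $n=2$, $\lambda_{12}=5$, $\lambda_{21}=4$, $\bmu=(5,8)^\top$,
$\bpi=(0.4,0.6)$, $c=15$, $\delta=0.1$ and $\beta=1$. Then $s_2=0$. On each side
of $s_1$, equation \eqref{ode} is linear with constant coefficients. Solving it
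gives $s_1\approx0.44$ and $a\approx12.22$, so $b^*\approx(11.78,\,12.22)$. This
agrees with the values $(11.779,\,12.219)$ obtained by iteration in
\citet[Example~4.5]{TianLiu2020}.
\end{example}

\section{Conclusion}

For exponential claims and phase-type interclaim times with observable phases,
the dividend problem reduces to the initial value problem \eqref{ode}, whatever
the number of phases. The highest barrier is the first point $a$ at which $H$ is
nonnegative. The barrier of phase $i$ lies a distance $s_i$ below it, or at zero
if $s_i\ge a$. Concavity, optimality and the identification of the phases with
the highest barrier all rest on the fact that each $G_i$ changes sign at most
once.

\end{document}
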